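# Multi-scale Combinatorial Experts: Minimax Regret up to Logarithms for Every 0/1 Family and All Reward Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-scale expert problem in which every expert is a set of items, such as a route or a slate of advertisements. Each of the $K$ items has its own known reward interval, the feedback is full information, and the horizon $T$ is known. For two experts with ranges $[0,U_1]$ and $[0,U_2]$, the long-horizon regret is known to scale as $\sqrt{U_1U_2T}$. We identify the quantity that replaces this geometric mean in general. For every family of sets, all intervals and every horizon, it gives the minimax regret within a factor $O(\log T\sqrt{\log K})$. Up to universal constants, it is also the regret that an adversary can force on an informed learner by tossing one biased coin between two fixed reward vectors. We show that the logarithmic factor in this comparison is attained. We also give an algorithm that is within logarithmic factors of optimal on every instance and runs in polynomial time given a linear optimization oracle. Last, we show that the 0/1 structure matters: for some convex action sets, every i.i.d. adversary falls short of the minimax regret by a factor $\Omega(\sqrt K)$.

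**Key words:** multi-scale online learning, online combinatorial optimization, minimax regret

## 1 INTRODUCTION

In the Hedge problem [11], a learner repeatedly chooses an expert, observes all rewards, and competes with the best expert in hindsight. Yang, Chen, Hajiesmaili, Herbster and Towsley [22] asked how the regret depends on the reward ranges when these differ across experts. For two experts with ranges $[0,U_1]$ and $[0,U_2]$ and a long horizon, they found the answer $\Theta(\sqrt{U_1U_2T})$. This can be far below the usual bound, which is proportional to the larger range.

In applications such as routing and advertisement placement, an expert is a set of items and earns the sum of their rewards. Such experts are multi-scale even if every item pays in $[0,1]$, because the sets have different sizes. There may be exponentially many experts, and their rewards are linked through shared items.

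The geometric mean has no evident extension to this setting. A pair of experts that is hard in isolation may be harmless because a third expert dominates both. Different parts of one family may also be hard at very different scales. This paper determines the minimax regret, up to logarithmic factors, for every such family.

### 1.1 Contributions

*A characterization for all families, intervals and horizons.* Let experts be vectors $w\in\mathcal W\subseteq\{0,1\}^K$, and let the reward vector lie in a known box $\mathcal B=\prod_i[L_i,U_i]$. Let the *anchor* $a$ be a best expert at the center of the box. Suppose that deviating from the anchor on item $i$ is taxed by $s(U_i-L_i)$. Let $\kappa(s)$ be the largest amount by which this tax can lower the best reward of one round, and put

$$\Gamma_T=\max_{1/T\le s\le1}\sqrt{T/s}\;\kappa(s).$$

We prove that the full-information minimax regret $R_T^*$ satisfies

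$$\Omega(\Gamma_T)\le R_T^*\le O\Big(\log(2T)\sqrt{\log(2K)}\Big)\,\Gamma_T,$$

with universal constants (Theorem 3). For rewards in $[0,1]^K$ the factor is $O(\log^{3/2}(2K))$ at every horizon. For example, consider choosing $m$ of $K\ge2m$ items with ranges $[0,U_i]$, where $U_1\ge U_2\ge\cdots$. For long horizons, $\Gamma_T$ is of order $\max_{k\le m}k\sqrt{U_kU_{m+k}T}$.

*One coin is nearly the worst adversary.* The lower bound uses i.i.d. rewards that take only two values, and $\Gamma_T$ is the value of the best such adversary up to constants (Theorem 2). The main step is a tie lemma. If the best 0/1 expert changes substantially across a small region, even through many small changes, then two distant experts are exactly tied for first place at a nearby point.

*An oracle-efficient algorithm.* The algorithm `AnchorRate` spreads each deviation from the anchor over a hierarchy of levels with different learning rates. With one of its two tunings it needs no knowledge of $\kappa$, runs in polynomial time given linear optimization over $\mathcal W$, and is within logarithmic factors of $R_T^*$ (Theorem 1).

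*Limits.* The ratio $R_T^*/\Gamma_T$ can be as large as our bound allows (Theorem 4). For convex action sets, the ratio of $R_T^*$ to the value of the best i.i.d. adversary can be $\Omega(\sqrt K)$, even for rewards in $[0,1]^K$ (Theorem 5).

## 2 THE MULTI-SCALE COMBINATORIAL EXPERT PROBLEM

This section defines the model and our complexity measure, gives examples, and reviews the closest results. Table 1 collects the notation.

**Table 1. Main notation**

| Notation | Description |
|---|---|
| $\mathcal W$, $P$ | The family of experts and its convex hull |
| $\mathcal B$, $c$, $D$ | The reward box, its center $(L+U)/2$, and its widths $U-L$ |
| $h(x)$ | The best reward at $x$, that is, $\max_{w\in\mathcal W}\langle w,x\rangle$ |
| $a$, $\kappa$ | The anchor and the profile |
| $\varepsilon$, $\Delta$ | The largest one-round regret of the anchor, and the largest distance from it |
| $\rho$, $\bar\rho$ | The imbalance $\Delta/\varepsilon$, and $\min\{T,\rho\}$ |
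| $R_T^*$, $S_T$, $C_T$ | The minimax regret, the i.i.d. value, and the coin value |

### 2.1 The model and the regret

An instance consists of a nonempty family $\mathcal W\subseteq\{0,1\}^K$, real numbers $L_i<U_i$, and a horizon $T\ge1$. The learner knows all of these. In round $t$ it draws an expert from a distribution with mean $p_t\in P$, and then observes $x_t\in\mathcal B$. Its regret is

$$R_T=h\Big(\sum_{t=1}^Tx_t\Big)-\sum_{t=1}^T\langle p_t,x_t\rangle .$$

The minimax regret $R_T^*$ is the infimum over learners of the supremum of $R_T$ over reward sequences. We call $w$ *optimal at* $x$ if $\langle w,x\rangle=h(x)$. Vector inequalities are coordinatewise.

Suppose the rewards are random, with conditional means $\mu_t=\mathbb E[x_t\mid x_1,\dots,x_{t-1}]$. No learner earns more than $h(\mu_t)$ in conditional expectation, so, as in [1],

$$R_T^*\ge\mathbb E\Big[h\Big(\sum_tx_t\Big)-\sum_th(\mu_t)\Big].\tag{1}$$

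The *i.i.d. value* $S_T$ is the supremum of the right side over i.i.d. sequences in $\mathcal B$. The *coin value* $C_T$ is the supremum over i.i.d. sequences supported on two points. Thus $C_T\le S_T\le R_T^*$.

### 2.2 The anchor and the profile

Write $\|w\|=\sum_iD_i|w_i|$. Fix any expert $a$ that is optimal at the center $c$.

**Definition 1.** *(Profile) For $s\ge0$, let*

$$\kappa(s)=\max_{x\in\mathcal B}\ \min_{w\in\mathcal W}\ \big\{h(x)-\langle w,x\rangle+s\|w-a\|\big\}.$$

*Define*

$$\Gamma_T=\max_{1/T\le s\le1}\sqrt{T/s}\,\kappa(s),\qquad \Sigma_T=\sum_{j=0}^{\lfloor\log_2T\rfloor}\sqrt{2^jT}\,\kappa(2^{-j}).$$

The profile is small when every reward vector admits an expert that is both nearly optimal and close to the anchor. It has the form of a Peetre $K$-functional from interpolation theory [3].

We also set

$$\varepsilon=\max_{x\in\mathcal B}\{h(x)-\langle a,x\rangle\},\qquad\Delta=\max_{w\in\mathcal W}\|w-a\|,\qquad\rho=\Delta/\varepsilon,\qquad\bar\rho=\min\{T,\rho\}.$$

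If $\varepsilon=0$, the anchor is always optimal and $R_T^*=\Gamma_T=0$. We assume $\varepsilon>0$ from now on.

### 2.3 Motivating examples

Taking $\mathcal W$ to be the unit vectors gives the models `MSHedge-U` and `MSHedge-LU` of [22]. Their Lipschitz model is also included. It uses one item for each increment between neighboring lower bounds, and one private item for each expert.

In advertisement placement, $\mathcal W$ consists of the slates that fit on a page, and advertisement $i$ pays in $[0,U_i]$. In routing, $\mathcal W$ consists of paths, and the reward of a link is minus its delay. Each delay lies between a free-flow value and a congested value.

### 2.4 The state-of-the-art results

For unit vectors, Yang et al. [22] prove upper bounds through trees of two-expert learners. Their bounds are tight for two experts and in other special cases. The algorithms of [4, 6, 7, 10] have regret that scales with the range of the comparator.

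For combinatorial families with a common item range, mirror descent is optimal for several particular families, and in the worst case over families with a given set size [2, 18]. These results do not determine the regret of an arbitrary given family.

Two lines of work do treat general action sets. Fan et al. [9] determine the regret of every 0/1 family within $O(\sqrt{\log K})$ when the constraint is that each expert's total reward lies in $[-1,1]$. Srebro et al. [20] and Gatmiry et al. [12] show that a near-optimal regularizer exists when the action and reward sets are centrally symmetric. The construction in [12] takes time exponential in the dimension, and the asymmetric case is left open there.

In both lines of work the reward set is symmetric about the origin, which removes the effect we study. Indeed, some $w\in\mathcal W$ and $x\in\mathcal B$ satisfy $|\langle w-a,x\rangle|\ge\Delta/2$. If $-x$ is also allowed, random signs force regret $\Omega(\Delta\sqrt T)$. For two experts with $U_1\ge U_2$, this is $U_1\sqrt T$ rather than $\sqrt{U_1U_2T}$.

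## 3 THE ANCHORRATE ALGORITHM

### 3.1 Measuring rewards from the anchor

For each $i$ with $a_i=1$, replace $w_i$ by $1-w_i$, $x_i$ by $-x_i$, and $[L_i,U_i]$ by $[-U_i,-L_i]$. This subtracts the anchor's reward from every expert's reward. It preserves $R_T$, $S_T$, $C_T$, $\kappa$, $\varepsilon$ and $\Delta$. We also discard items on which all experts agree. We call the resulting instance *normalized*.

In a normalized instance $a=0$. The function $h$ is convex, nonnegative and nondecreasing, and it vanishes at every $x\le c$. Moreover,

$$\kappa(s)=\max_{x\in\mathcal B}\{h(x)-h(x-sD)\},\qquad\varepsilon=h(U).\tag{2}$$

### 3.2 Levels with differentiated learning rates

Call $\ell_{t,i}=(U_i-x_{t,i})/D_i\in[0,1]$ the *shortfall* of item $i$. An item with average shortfall $s$ has empirical variance at most $sD_i^2$. A small shortfall therefore permits an aggressive learning rate.

Items with a large shortfall need a conservative rate and cost more. However, an optimal expert cannot use too many of them. By Lemma 1 below, its items with shortfall at least $s$ have total width at most $\kappa(s)/s$.

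The shortfalls are not known in advance, so the algorithm keeps one copy of each item for every scale $s_j=2^{-j}$. It takes a parameter $\Lambda\ge1$ and budgets $b_j>0$. If $T<8\Lambda$, it always plays the anchor. Otherwise, let $J\ge1$ be the largest integer with $2^J\le T/(4\Lambda)$. For $j=1,\dots,J$, put

$$\eta_j=\sqrt{\frac{\Lambda}{Ts_j}}\le\frac12,\qquad\beta_{j,i}=\frac{b_j}{KD_i}.$$

For an array $y=(y_{j,i})$, write $p(y)_i=\sum_jy_{j,i}$, and let $\mathcal Y=\{y\ge0:p(y)\in P\}$. Define

$$\psi(y)=\sum_{j,i}\frac{D_i}{\eta_j}\Big(y_{j,i}\ln\frac{y_{j,i}}{\beta_{j,i}}-y_{j,i}+\beta_{j,i}\Big)\ge0,$$

$$F_t(y)=\sum_{r=1}^t\sum_{j,i}y_{j,i}\big(x_{r,i}-\eta_jD_i\ell_{r,i}\big)-\psi(y).$$

> **Algorithm 1** `AnchorRate`
>
> 1. Find an anchor and normalize the instance.
> 2. For $t=1,\dots,T$:
>    - Compute $y^t=\arg\max_{y\in\mathcal Y}\{F_{t-1}(y)+\langle p(y),U\rangle\}$.
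>    - Play a random expert with mean $p_t=p(y^t)$.
>    - Observe $x_t$.

The update is assembled from known parts. These are the range-weighted entropy [4], the correction term [5, 21], the optimistic term [19], and copies with several learning rates [6, 17]. Our contribution to the upper bound is to center them at the anchor and to control the comparator by the profile.

### 3.3 Parameters and implementation

We use two tunings.

- **Exact tuning:** $\Lambda=\ln(eK)$ and $b_j=\kappa(s_j)/s_j$.
- **Oracle tuning:** $\Lambda=\ln(eK\bar\rho)$ and $b_j=\varepsilon$.

The oracle tuning needs only $a$, $\varepsilon$ and $\Delta$. Each comes from one linear optimization over $\mathcal W$. Linear optimization over $\mathcal Y$ also takes one oracle call, after each item is assigned to its best level.

The objective in Algorithm 1 is strongly concave. For rational data, the ellipsoid method [13] therefore finds a distribution over experts whose mean is within $\zeta$ of $p_t$ in $\ell_1$. The time is polynomial in $K$, $\log T$, $\log(1/\zeta)$ and the bit length of the data. The points $y^t$ depend only on the rewards, so errors do not propagate. They add at most $T\zeta\max_{x\in\mathcal B}\|x\|_\infty$ to the regret, and we analyze the exact iterates.

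## 4 REGRET ANALYSIS

We state the main results in §4.1, evaluate them on examples in §4.2, and show in §4.3 that the logarithmic factors are attained. The proofs are in the appendix.

### 4.1 Main results and remarks

**Lemma 1.** *(Properties of the Profile) In a normalized instance, the following hold.*

*(a) The function $\kappa$ is nondecreasing, and $\kappa(s)/s$ is nonincreasing. Also $\kappa(s)\le\min\{\varepsilon,s\Delta\}$, and $\kappa(s)=\varepsilon$ for $s\ge1/2$.*

*(b) If $x\in\mathcal B$ and $x'\ge x-sD$, then $h(x)-h(x')\le\kappa(s)$.*

*(c) Let $w$ be optimal at $z\in\mathcal B$, and let $s>0$. If $A$ is a set of items with $w_i=1$ and $z_i\le U_i-sD_i$ for all $i\in A$, then $\sum_{i\in A}D_i\le\kappa(s)/s$.*

*(d) $\Sigma_T\le(2\log_2\bar\rho+5)\,\Gamma_T$.*

**Proposition 1.** *If $T\ge8\Lambda$, then on every reward sequence `AnchorRate` satisfies $\sum_t\langle p_t,x_t\rangle\ge\max_{y\in\mathcal Y}F_T(y)$.*

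Together, these give the upper bound.

**Theorem 1.** *(Regret of `AnchorRate`) With either tuning, on every instance and every reward sequence,*

$$R_T\le7\sqrt\Lambda\,\Sigma_T.$$

For the lower bound, a large profile only tells us that the optimal expert changes a lot along some segment. It might change one item at a time, so that each tie on the segment is between two similar experts. The next lemma finds a tie between distant experts by moving off the segment. For $r\ge0$, write $|w|_r=\sum_ir_i|w_i|$.

**Lemma 2.** *(Tie Lemma) Let $\mathcal W\subseteq\{0,1\}^K$ and $r\in\mathbb R_+^K$. Let $w$ be optimal at $y$ and $w'$ be optimal at $y'$, where $|y_i-y_i'|\le r_i$ for all $i$. Then there is a point $z$ with $|z_i-y_i|\le4r_i$ for all $i$, and there are experts $\hat w,\hat w'$, both optimal at $z$, such that*

$$|\hat w-\hat w'|_r\ge\tfrac14|w-w'|_r.$$

**Theorem 2.** *(Value of the Best Coin) On every instance,*

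$$2^{-16}\,\Gamma_T\le C_T\le2\,\Gamma_T.$$

Theorems 1 and 2 and Lemma 1(d) immediately give our main result.

**Theorem 3.** *(Minimax Regret) For every $\mathcal W\subseteq\{0,1\}^K$, all intervals $[L_i,U_i]$ and every $T\ge1$,*

$$2^{-16}\,\Gamma_T\le C_T\le R_T^*\le7\sqrt{\ln(eK)}\;\Sigma_T\le7\sqrt{\ln(eK)}\,(2\log_2\bar\rho+5)\,\Gamma_T.$$

*With the oracle tuning, the regret of `AnchorRate` is $O\big(\log(2\bar\rho)\sqrt{\log(2K\bar\rho)}\big)\,R_T^*$.*

When $\mathcal B=[0,1]^K$, the number $\varepsilon$ is a positive integer and $\Delta\le K$. Hence $\bar\rho\le K$, and the horizon drops out of the factor.

**Corollary 1.** *(Unit Ranges) Let $\mathcal B=[0,1]^K$. For every family and every horizon, $R_T^*$ lies between $\Omega(\Gamma_T)$ and $O(\log^{3/2}(2K))\,\Gamma_T$. The oracle tuning attains the upper bound.*

**Remark 1.** *(Choice of Anchor)* The coin value does not depend on the anchor. By Theorem 2, breaking ties at the center differently changes $\Gamma_T$ by at most a universal factor. We have not optimized any constants.

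### 4.2 Examples

In both examples $L_i=0$ and $U_1\ge U_2\ge\dots\ge U_K>0$.

**Example 1.** *Let $\mathcal W$ be the unit vectors, with $K\ge2$.*

Take expert 1 as the anchor. Then $\varepsilon=U_2$ and $\Delta=U_1+U_2$. The bound $\kappa(s)\le\min\{\varepsilon,s\Delta\}$ is attained when expert 2 earns $U_2$ and all others earn zero. Therefore

$$\Gamma_T=\min\Big\{U_2T,\ \sqrt{U_2(U_1+U_2)T}\Big\}.$$

The terms of $\Sigma_T$ rise and then fall geometrically, so $\Sigma_T=O(\Gamma_T)$. For $K=2$, Theorem 3 is thus tight up to constants, and it recovers the rate of [22].

**Example 2.** *Let $\mathcal W$ consist of all sets of $m$ items, where $K\ge2m$. Put $G=\max_{1\le k\le m}k\sqrt{U_kU_{m+k}}$. If $T\ge U_1/U_{2m}$, then*

$$G\sqrt T\le\Gamma_T\le6\,G\sqrt T.$$

The calculation is in §A.6. This example shows that one geometric mean cannot replace the profile. Take $K=2m$, $U_1=m^2$, all other $U_i=1$, and $T\ge m^2$. Then:

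- the range-based scale $\Delta\sqrt T$ is of order $m^2\sqrt T$;
- the direct analogue $\sqrt{\varepsilon\Delta T}$ of the two-expert formula is of order $m^{3/2}\sqrt T$;
- the minimax regret is $m\sqrt T$, up to logarithmic factors in $m$.

The same separation occurs with unit ranges. To see this, replace item 1 by $m^2$ unit items that are always chosen together.

### 4.3 The logarithmic factors are attained

Example 1 with $K=2$ attains the lower end of Theorem 3. The upper end is attained as well.

**Theorem 4.** *For all integers $n,d\ge1$ and $T\ge d\,4^n$, there is an instance with $K=n(2^d+1)$, all $L_i=0$ and $2^n\le\bar\rho\le2^{n+3}$, such that*

$$R_T^*\ge\frac{n\sqrt d}{60}\,\Gamma_T.$$

*When $n\le2^d$, this ratio is $\Omega(\log\bar\rho\,\sqrt{\log K})$. For infinitely many $K$ there are also instances with $\mathcal B=[0,1]^K$ and $R_T^*=\Omega(\log^{3/2}K)\,\Gamma_T$.*

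If also $d\le2^n$ and $T=d\,4^n$, the first ratio is $\Omega(\log T\sqrt{\log K})$. By Theorem 2, the same statements hold with $C_T$ in place of $\Gamma_T$. Theorem 3 therefore gives the correct worst-case order for the advantage of an arbitrary adversary over one coin.

## 5 MULTI-SCALE REWARDS WITH CONVEX ACTION SETS

The definitions of $h$, $R_T^*$ and $S_T$ make sense for any compact action set, and (1) still holds. One might expect i.i.d. adversaries to be nearly optimal whenever the reward set is a box. This is false.

**Theorem 5.** *For every even $K\ge4$ there is a compact convex set $\mathcal W\subseteq[0,1]^K$ such that, with $\mathcal B=[0,1]^K$ and any $T\ge K^4$,*

$$S_T\le8\sqrt T\qquad\text{and}\qquad R_T^*\ge\tfrac1{15}\sqrt{KT}.$$

The construction contains $K/2$ two-expert games. Activity in a later game smooths out the ties of all earlier games. An i.i.d. adversary then gains only as much as in a constant number of games, while a general adversary can play all of them in turn. Lemma 2 rules out this kind of smoothing for 0/1 families.

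## 6 RELATED WORK

### 6.1 Experts with generalized reward ranges

*Non-uniform ranges.* The closest results were discussed in §2.4. Two ideas that we use appear for two experts in [22]: learning rates that depend on the scale, and a lower bound built from rare large rewards.

*One-sided advantages.* Han et al. [14] show that regret decreases when some expert is never beaten by much, and they chain this observation in first-price auctions. The anchor is such an expert, with margin $\varepsilon$. Example 2 shows that this margin and the range $\Delta$ together do not determine the regret.

*Interval data.* In one-shot robust optimization, Kasperski and Zieliński [16] show that an optimal solution at the interval midpoints is a 2-approximation for min-max regret. Our anchor is that solution.

### 6.2 Combinatorial experts and stochastic adversaries

Efficient learning over combinatorial families is studied in [2, 15, 18]. Koolen and van Erven [17] and Chen et al. [6] give data-dependent upper bounds related to Proposition 1. Theorem 2 supplies what is needed to certify such a bound as near-optimal for each family and each box.

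Abernethy et al. [1] express the minimax regret as the supremum of (1) over all processes, and they compare this with i.i.d. processes. Theorems 3–5 quantify the comparison for boxes. The reduction to one coin resembles the hardest one-dimensional subproblem of Donoho and Liu [8] in statistical estimation.

## 7 CONCLUDING REMARKS

One profile determines the full-information minimax regret of every 0/1 family with known reward intervals, up to logarithmic factors. An oracle-efficient algorithm attains this rate up to logarithms, and a single biased coin certifies it.

We do not determine $R_T^*$ up to a universal constant. Theorem 4 shows that this would require a finer quantity than the coin value. We also do not know whether $R_T^*/S_T$ is at most polylogarithmic in $K$ alone for all 0/1 families and all intervals. Unknown intervals and semi-bandit feedback are not treated here.

## A SUPPLEMENTARY PROOFS

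In §A.1–A.3 and §A.5 the instance is normalized. For a vector $v$ and a set $A$ of items, $v(A)=\sum_{i\in A}v_i$, and $v_A$ is the vector that equals $v$ on $A$ and zero elsewhere.

We use one standard estimate. If $Z\sim\mathrm{Bin}(N,q)$ with $q\le1/2$ and $Nq\ge1$, then

$$\mathbb E(Nq-Z)^+\ge\sqrt{Nq}/7.\tag{3}$$

To see this, let $Y=Z-Nq$ and $\sigma^2=Nq(1-q)\ge1/2$. Then $\mathbb EY^4\le3\sigma^4+\sigma^2\le5\sigma^4$. Hölder's inequality gives $\mathbb E|Y|\ge\sigma^3/(\mathbb EY^4)^{1/2}\ge\sqrt{Nq/10}$. The left side of (3) equals $\mathbb E|Y|/2$.

### A.1 A proof of Lemma 1

(a) For fixed $x\in\mathcal B$, the function $s\mapsto h(x)-h(x-sD)$ is concave, nondecreasing and $\Delta$-Lipschitz, and it vanishes at zero. For $s\ge1/2$ it equals $h(x)$, because $x-sD\le c$. All claims follow by maximizing over $x$.

(b) By monotonicity, $h(x')\ge h(x-sD)$. Now apply (2).

(c) The point $x=z+sD_A$ lies in $\mathcal B$, and $z\ge x-sD$. By (b),

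$$s\,D(A)=\langle w,x\rangle-h(z)\le h(x)-h(z)\le\kappa(s).$$

(d) The sum has at most $1+\log_2T$ terms, each at most $\Gamma_T$. This settles the case $\bar\rho=T$.

By (a), $\Gamma_T\ge\sqrt T\varepsilon$, so term $j$ is also at most $2^{-j/2}\sqrt T\Delta\le2^{-j/2}\rho\,\Gamma_T$. At most $2\log_2\rho+1$ indices satisfy $j<2\log_2\rho$. The remaining terms sum to at most $\Gamma_T/(1-2^{-1/2})<4\Gamma_T$. ∎

### A.2 A proof of Proposition 1

Let $G_t(y)=F_{t-1}(y)+\langle p(y),U\rangle$. Every item belongs to some expert, so $\mathcal Y$ contains a strictly positive point. The entropy has infinite slope at zero, and hence the maximizer $y^t$ is strictly positive.

The function $G_t+\psi$ is linear. First-order optimality of $y^t$ therefore gives, for all $y\in\mathcal Y$,

$$G_t(y)\le G_t(y^t)-\sum_{j,i}\frac{D_i}{\eta_j}\Big(y_{j,i}\ln\frac{y_{j,i}}{y^t_{j,i}}-y_{j,i}+y^t_{j,i}\Big).$$

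Put $\alpha_{j,i}=\eta_j(1+\eta_j)\ell_{t,i}$. Since $x_{t,i}=U_i-D_i\ell_{t,i}$,

$$F_t(y)=G_t(y)-\sum_{j,i}\frac{D_i}{\eta_j}\,\alpha_{j,i}\,y_{j,i}.$$

We use two scalar facts.

- For $\xi'>0$, the minimum over $\xi\ge0$ of $\xi\ln(\xi/\xi')-\xi+\xi'+\alpha\xi$ is $\xi'(1-e^{-\alpha})$.
- For $0\le\xi\le1/2$, we have $\ln(1-\xi)\ge-\xi-\xi^2$. Taking $\xi=\eta_j\ell_{t,i}$ gives $1-e^{-\alpha_{j,i}}\ge\eta_j\ell_{t,i}$.

Combining these with the two displays yields

$$F_t(y)\le G_t(y^t)-\sum_{j,i}D_i\ell_{t,i}\,y^t_{j,i}=F_{t-1}(y^t)+\langle p_t,x_t\rangle .$$

Thus $\max F_t\le\max F_{t-1}+\langle p_t,x_t\rangle$. Summing over $t$ and using $F_0=-\psi\le0$ completes the proof. ∎

### A.3 A proof of Theorem 1

If $T<8\Lambda$, the anchor has regret at most $T\varepsilon\le\sqrt{8\Lambda}\,\sqrt T\kappa(1)\le3\sqrt\Lambda\,\Sigma_T$. Assume now that $T\ge8\Lambda$.

Both tunings satisfy

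$$Ke^{-\Lambda}\,\frac{\kappa(s_j)}{s_j}\le b_j\le\frac{\kappa(s_j)}{s_j}.\tag{4}$$

For the exact tuning this is immediate. For the oracle tuning it follows from Lemma 1(a), which gives $\varepsilon\le\kappa(s_j)/s_j\le\min\{\varepsilon T,\Delta\}=\varepsilon\bar\rho$.

**Part I: Choose a comparator.** Let $\bar x$ be the average reward vector, and let $\bar\ell_i$ be the average shortfall of item $i$. Put $z=(1-s_J)\bar x+s_JL\in\mathcal B$, and let $w$ be optimal at $z$. We have $\bar x-s_JD\le z\le\bar x$. By Lemma 1(b),

$$\langle w,\bar x\rangle\ge h(z)\ge h(\bar x)-\kappa(s_J).\tag{5}$$

**Part II: Assign its items to levels.** The shortfall of item $i$ at $z$ is

$$\lambda_i=\frac{U_i-z_i}{D_i}=(1-s_J)\bar\ell_i+s_J.$$

It lies in $[s_J,1]$ and is at least $\bar\ell_i$. Partition the items of $w$ into sets $A_1,\dots,A_J$ so that $s_j\le\lambda_i\le2s_j$ for $i\in A_j$. Lemma 1(c) gives

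$$D(A_j)\le\kappa(s_j)/s_j.\tag{6}$$

Let $y_{j,i}=1$ for $i\in A_j$, and $y_{j,i}=0$ otherwise. Then $p(y)=w$, so $y\in\mathcal Y$. For $i\in A_j$, (4) and (6) imply $\ln(1/\beta_{j,i})=\ln(KD_i/b_j)\le\Lambda$. Consequently,

$$\psi(y)\le\sum_j\frac{\Lambda D(A_j)+b_j}{\eta_j}.$$

**Part III: Sum over levels.** Proposition 1 and (5) give

$$R_T\le T\kappa(s_J)+\sum_{j=1}^J\Big(2\eta_js_jT\,D(A_j)+\frac{\Lambda D(A_j)+b_j}{\eta_j}\Big).$$

Note that $\eta_js_jT=\Lambda/\eta_j=\sqrt{\Lambda Ts_j}$. By (4), (6) and $\Lambda\ge1$, summand $j$ is at most $4\sqrt{\Lambda T/s_j}\,\kappa(s_j)$. The sum is therefore at most $4\sqrt\Lambda\,\Sigma_T$.

Maximality of $J$ gives $Ts_J<8\Lambda$. Hence $T\kappa(s_J)\le\sqrt{8\Lambda}\sqrt{T/s_J}\,\kappa(s_J)\le3\sqrt\Lambda\,\Sigma_T$. Adding the two bounds proves the theorem. ∎

### A.4 A proof of Lemma 2

Let $d=|w-w'|_r$. Since $w'$ is optimal at $y'$,

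$$h(y)-\langle w',y\rangle=\langle w-w',y\rangle\le\langle w-w',y-y'\rangle\le d.$$

Let $p$ maximize over $P$ the concave function

$$Q(p)=\langle p,y\rangle+4\sum_ir_i\,p_i(1-p_i).$$

At $(w+w')/2$, the first term is at least $h(y)-d/2$ and the second equals $d$. Thus $Q(p)\ge h(y)+d/2$. Since $\langle p,y\rangle\le h(y)$, we obtain

$$\sum_ir_i\,p_i(1-p_i)\ge d/8.$$

Set $z=\nabla Q(p)$, so that $z_i=y_i+4r_i(1-2p_i)$ and $|z_i-y_i|\le4r_i$. By first-order optimality, $p$ maximizes $\langle\cdot,z\rangle$ over $P$. Write $p$ as the mean of a distribution on $\mathcal W$. Every expert in its support is then optimal at $z$.

The experts are 0/1 vectors, so two independent draws differ on item $i$ with probability $2p_i(1-p_i)$. Their expected distance in $|\cdot|_r$ is at least $d/4$. Some pair in the support is at least this far apart. ∎

### A.5 Proof of the coin bounds (Theorem 2)

**Part I: Find a critical scale.** By (2), there are $s^*\in[1/T,1]$ and $x\in\mathcal B$ with

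$$\Gamma_T=\sqrt{T/s^*}\,\big(h(x)-h(x-s^*D)\big).$$

Put $v=x-L\ge0$. For $u\ge0$, define

$$g(u)=h(x)-h(x-uv).$$

This function is concave, nondecreasing and piecewise linear, with $g(0)=0$. It is constant for $u\ge1/2$, because then $x-uv\le c$. Its right derivative is $g'(u)=\langle w_u,v\rangle$ for some expert $w_u$ that is optimal at $x-uv$.

Let $w$ be optimal at $x-2s^*v$. Then $\langle w,x\rangle\ge h(x-2s^*v)\ge0\ge\langle w,c\rangle$. Since $v=(x-c)+D/2$, it follows that $\langle w,v\rangle\ge\langle w,D\rangle/2$. Therefore

$$h(x-2s^*v)\le\langle w,x-s^*D\rangle\le h(x-s^*D).$$

This lower bounds $g(2s^*)$ and gives

$$\gamma:=\max_{u\ge1/(2T)}\frac{g(u)}{\sqrt u}\ge\frac{\Gamma_T}{\sqrt{2T}}.\tag{7}$$

The maximum is attained at some $s\in[1/(2T),1/2]$. We have $g(u)\le\gamma\sqrt u$ for $u\ge s$, with equality at $s$. Hence

$$g'(s)\le\frac{g(s)}{2s}.\tag{8}$$

**Part II: Construct the coin.**

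**Case 1: $s<2/T$.** Play $L=x-v$ with probability $s$, and $x$ otherwise. Let $Z\sim\mathrm{Bin}(T,s)$ count the rounds in which $L$ is played. The right side of (1) equals

$$T\,\mathbb E\big[g(s)-g(Z/T)\big]=T\,\mathbb E\big[g(s)+g'(s)(Z/T-s)-g(Z/T)\big].$$

The last integrand is nonnegative by concavity. By (8), it is at least $g(s)/2$ when $Z=0$. Since $s\le1/2$, this event has probability $(1-s)^T\ge4^{-sT}\ge1/16$. Using $s\ge1/(2T)$ and (7),

$$C_T\ge\frac{Tg(s)}{32}=\frac{\gamma T\sqrt s}{32}\ge\frac{\Gamma_T}{64}.$$

**Case 2: $s\ge2/T$.** Now $s/4\ge1/(2T)$, so $g(s/4)\le g(s)/2$. By concavity,

$$g'(s/4)\ge\frac{g(s)-g(s/4)}{3s/4}\ge\frac{2g(s)}{3s}.$$

With (8), this shows that $g'$ drops by at least $g(s)/(6s)$ between $s/4$ and $s$. Divide that interval into 24 pieces of length $\delta=s/32$. On some piece $[u,u+\delta]$,

$$|w_u-w_{u+\delta}|_v\ge g'(u)-g'(u+\delta)\ge\frac{g(s)}{144\,s}.$$

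Apply Lemma 2 with $y=x-uv$, $y'=x-(u+\delta)v$ and $r=\delta v$. It gives a point $z$ of the form

$$z_i=x_i-u_iv_i,\qquad u_i\in[s/8,\,9s/8],$$

and experts $\hat w,\hat w'$ that are optimal at $z$ and satisfy $|\hat w-\hat w'|_v\ge g(s)/(576s)$. After exchanging them if necessary, the set $A=\{i:\hat w_i=1,\ \hat w_i'=0\}$ has $v(A)\ge g(s)/(1152s)$.

Let $q=s/2$, and let $B_1,\dots,B_T$ be independent Bernoulli$(q)$ variables. Play

$$x_t=z-\tfrac14(B_t-q)\,v_A.$$

Each coordinate has the form $x_i-\xi v_i$ with $0=s/8-q/4\le\xi\le9/16+1/4<1$. Thus $L\le x_t\le x$, and $x_t\in\mathcal B$.

The mean of $x_t$ is $z$. With $Z=\sum_tB_t$, expert $\hat w'$ earns exactly $Th(z)$ in total. Expert $\hat w$ earns $Th(z)+\frac14v(A)(Tq-Z)$. Since $Tq\ge1$ and $q\le1/4$, we may apply (3). Together with (7), it gives

$$C_T\ge\frac14\cdot\frac{g(s)}{1152\,s}\cdot\frac{\sqrt{Ts/2}}7=\frac{\gamma\sqrt T}{32256\sqrt2}\ge\frac{\Gamma_T}{64512}\ge2^{-16}\,\Gamma_T.$$

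**Part III: No coin does better.** Consider a coin that plays $x'\in\mathcal B$ with probability $q\in(0,1/2]$, and $x\in\mathcal B$ otherwise. Let $f(u)=h((1-u)x+ux')$ for $u\in[0,1]$. Lemma 1(b) gives $f(u)-f(q)\le\kappa(|u-q|)$. We claim that

$$f(u)-f(q)\le|u-q|\,\kappa(q)/q.$$

For $|u-q|\ge q$, this follows from Lemma 1(a). In particular it holds at $u=0$ and $u=2q$. Convexity of $f$ extends it to $[0,q]$ and $[q,2q]$.

With $Z\sim\mathrm{Bin}(T,q)$, the value of the coin is therefore at most

$$\mathbb E|Z-Tq|\,\frac{\kappa(q)}q\le\min\big\{\sqrt{Tq},\,2Tq\big\}\,\frac{\kappa(q)}q.$$

If $q\ge1/T$, this is at most $\Gamma_T$. Otherwise it is at most $2T\kappa(1/T)\le2\Gamma_T$. ∎

### A.6 The calculation for Example 2

Take the first $m$ items as the anchor.

**Lower bound.** Fix $k\le m$, and let $s=U_{m+k}/U_k\in[1/T,1]$. Set $x_i=U_i$ for $k<i\le m+k$, and $x_i=0$ otherwise. Suppose an expert omits $j$ of the first $k$ items. It then misses at least $k-j$ of the $m$ paying items, and its distance from the anchor is at least $jU_k$. Its cost in Definition 1 is at least

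$$(k-j)U_{m+k}+sjU_k=kU_{m+k}.$$

Hence $\kappa(s)/\sqrt s\ge k\sqrt{U_kU_{m+k}}$.

**Upper bound.** Fix $x$. An optimal expert replaces some number $k$ of anchor items by other items, and we may assume $k\ge1$. Pair the removed item of $l$-th largest range with the added item of $(k+1-l)$-th largest range. Keeping this swap costs at most $2sU_l$ in tax. Undoing it loses at most $U_{m+k+1-l}$. The minimum in Definition 1 is thus at most

$$\sum_{l=1}^k\min\{2sU_l,\ U_{m+k+1-l}\}.$$

Let $k'=\lceil k/2\rceil$. The definition of $G$ bounds each term as follows.

- For $l\le k'$, the term is at most $\min\{2sG^2/(l^2U_{m+k'}),\ U_{m+k'}\}$.
- For $l>k'$, put $l'=k+1-l\le k'$. The term is at most $\min\{2sU_{k'},\ G^2/(l'^2U_{k'})\}$.

Comparison with an integral gives $\sum_{l\ge1}\min\{\alpha,\beta/l^2\}\le2\sqrt{\alpha\beta}$. Each of the two groups therefore contributes at most $2G\sqrt{2s}$, and $\kappa(s)\le6G\sqrt s$. ∎

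### A.7 A proof of Theorem 4

There are $n$ blocks. Block $l$ contains $2^d$ large items with range $[0,2^{n+l}]$, and one small item with range $[0,2^{n-l}]$. An expert omits exactly one item from each block. The anchor omits the small items.

We have $\varepsilon=\sum_l2^{n-l}\in[2^{n-1},2^n]$ and $\Delta=\sum_l(2^{n+l}+2^{n-l})\in[4^n,4^{n+1}]$. This gives the stated range for $\bar\rho$.

**The profile.** Start from an optimal expert at any $x$. In block $l$, we may keep its choice at a tax of at most $2s\,2^{n+l}$. Alternatively, we may adopt the anchor's choice and lose at most $2^{n-l}$. Splitting the sum according to whether $2^{-l}\le\sqrt{2s}$ gives

$$\kappa(s)\le2^n\sum_l\min\{2^{-l},\,2s\,2^l\}\le2^n\cdot4\sqrt{2s}.$$

Hence $\Gamma_T\le6\cdot2^n\sqrt T$.

**The adversary.** Index the large items of each block by $\{0,1\}^d$. Use $d$ phases of length $N=\lfloor T/d\rfloor$, and note that $N\ge\max\{4^n,T/(2d)\}$.

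In each round of phase $k$, draw a fresh Bernoulli$(4^{-l})$ variable $B$ for block $l$. The large items whose $k$-th bit is one receive $2^{n+l}B$. All other items of the block receive $2^{n-l}$. In leftover rounds, every item of block $l$ receives $2^{n-l}$.

All items in a block have the same conditional mean. Every learner therefore earns the same as the anchor in expectation.

Let $Z_{l,k}$ count the successes of block $l$ in phase $k$. In hindsight, each bit of the omitted large item can be chosen separately. The best expert thus beats the anchor by at least $\sum_{l,k}2^{n+l}(N4^{-l}-Z_{l,k})^+$. By (3),

$$R_T^*\ge\frac{nd\,2^n\sqrt N}7\ge\frac{n\,2^n\sqrt{dT}}{10}\ge\frac{n\sqrt d}{60}\,\Gamma_T.$$

**Unit ranges.** Take $d=n$. Replace each item of range $[0,M]$ by $M$ unit items that are always chosen together. This changes neither the attainable rewards of the experts nor their distances, so $R_T^*$ and $\Gamma_T$ are unchanged. The number of items becomes at most $n(2^n+1)4^n=2^{O(n)}$, and the ratio is at least $n^{3/2}/60$. ∎

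### A.8 A proof of Theorem 5

Let $n=K/2$, and write a reward vector as $n$ pairs $(x_l,x_l')\in[0,1]^2$. Define the linear forms

$$d_l(x)=x_l-x_l',\qquad m_l(x)=x_l+x_l',\qquad\theta_l(x)=\frac1{2n}\sum_{k>l}m_k(x)\in[0,1].$$

An action $u\in[-1,1]^n$ earns $\sum_l\phi_l(u_l,x)$, where

$$\phi_l(u_l,x)=u_l\,d_l(x)+\tfrac12(1-u_l^2)\,\theta_l(x).$$

This reward is linear in $x$, with coefficients in $[-1,2]$. We work with the convex hull of these coefficient vectors, for which

$$h(x)=\sum_l\max_{|u_l|\le1}\phi_l(u_l,x).$$

At the end we add the all-ones vector and divide by three. This places the set in $[0,1]^K$ and divides both $S_T$ and $R_T^*$ by three.

**Part I: A sequential adversary.** Use $n$ phases of length $N=\lfloor T/n\rfloor\ge\max\{2,T/(2n)\}$. In phase $k$, the pairs are set as follows.

- Pair $k$ is $(1,0)$ or $(0,1)$, according to a fresh fair coin.
- Each pair $l>k$ is $(0,0)$.
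- Each pair $l<k$ repeats an outcome that was most frequent in phase $l$. Let $u_l^*\in\{\pm1\}$ be the value of $d_l$ at that outcome.

In leftover rounds all rewards are zero.

Consider the conditional mean $\mu_t$ in phase $k$. For $l<k$ we have $|d_l|=1\ge\theta_l$, so $\max\phi_l=1$. For $l\ge k$ we have $d_l=\theta_l=0$. Thus $h(\mu_t)=k-1$.

In the same round, the action $u^*$ earns $k-1+u_k^*d_k(x_t)$. With $Z\sim\mathrm{Bin}(N,1/2)$, (1) and (3) give

$$R_T^*\ge n\,\mathbb E|2Z-N|\ge\tfrac47\,n\sqrt{N/2}\ge\tfrac27\sqrt{nT}.$$

**Part II: All i.i.d. adversaries.** Fix a distribution on $[0,1]^K$ with mean $\mu$, and let $\bar x$ be the average of $T$ samples. From now on, $d_l$, $m_l$ and $\theta_l$ denote values at $\mu$. Put

$$e_l=|d_l(\bar x)-d_l|+|\theta_l(\bar x)-\theta_l|.$$

On the cube, $d_l(x)^2\le m_l(x)$ and $\theta_l(x)^2\le\theta_l(x)$. Hence $\mathbb Ee_l^2\le2(m_l+\theta_l)/T$.

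Let $u_l^0$ maximize $\phi_l(\cdot,\mu)$ over $[-1,1]$. This function is $\theta_l$-strongly concave. For every $u_l\in[-1,1]$, it follows that

$$\phi_l(u_l,\bar x)-\phi_l(u_l^0,\bar x)\le e_l\,|u_l-u_l^0|-\tfrac12\theta_l(u_l-u_l^0)^2.$$

The right side is at most $2e_l$. If $\theta_l>0$, it is also at most $e_l^2/(2\theta_l)$. By linearity, $\mathbb E\phi_l(u_l^0,\bar x)=\max\phi_l(\cdot,\mu)$. Index $l$ therefore contributes at most $2\sqrt{2T(m_l+\theta_l)}$ to the right side of (1). If $\theta_l>0$, it also contributes at most $1+m_l/\theta_l$.

Let $\sigma_l=\sum_{k\ge l}m_k$, so that $\sigma_{l+1}=2n\theta_l$. Call $l$ *heavy* if $m_l\ge\sigma_{l+1}$. An index that is not heavy has $\theta_l>0$ and contributes at most $1+2n$.

A heavy index satisfies $m_l+\theta_l\le\sigma_l\le2m_l\le4$ and $\sigma_{l+1}\le\sigma_l/2$. The values $\sigma_l$ thus at least halve from one heavy index to the next. The heavy indices together contribute at most

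$$\frac{4\sqrt{2T}}{1-2^{-1/2}}\le20\sqrt T.$$

Since $T\ge n^4$, we conclude that $S_T\le20\sqrt T+3n^2\le23\sqrt T$.

After dividing by three, $S_T\le8\sqrt T$ and $R_T^*\ge\frac2{21}\sqrt{KT/2}\ge\frac1{15}\sqrt{KT}$. ∎
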